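\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HC}{\mathbb{H}}
\newcommand{\Sol}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\VC}{\mathit{VC}}
\newcommand{\Sd}{\mathit{Sd}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Learning Distribution-Based Solution Concepts:\\ A Proof without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
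Jha and Zick bound the number of samples needed to learn a game-theoretic
solution in terms of a solution dimension $d$. Uniform convergence takes
$O((d+\log\frac1\delta)/\eps^2)$ samples, and consistent solutions generalize
after $O((d\log\frac1\eps+\log\frac1\delta)/\eps)$. The first bound rests on the
sharp form of the Vapnik--Chervonenkis theorem, whose standard proofs combine
packing numbers with chaining. We give a short, self-contained proof of both
bounds that uses no packing numbers, no chaining, and no tail inequality other
than Markov's. Its main step shows that a Rademacher average is, up to a small
error, at most twice the same average over a random quarter of the coordinates.
The theorem holds for every fixed game. We show by example that its printed
form, which also asks for uniformity over all games agreeing with the sample,
is false.
\end{abstract}

\section{Introduction}\label{sec:intro}
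Many economic solution concepts, such as the core or competitive equilibrium,
are defined by a long list of local constraints. Jha and Zick~\cite{jz} ask how
many randomly drawn constraints one must see in order to estimate, for all
solutions at once, the fraction of constraints that each one violates. Their
main theorem \cite[Theorem~2.4]{jz} answers this by viewing solutions as binary
classifiers and quoting the corresponding theorem for VC classes. The reduction
is immediate, so the difficulty lies in the quoted result. In particular, a
union bound gives an extra factor of $\log\frac1\eps$, and removing it is the
hard part.

A simple example shows both the obstacle and our way around it. For threshold
functions on $n$ points, the quantity to be bounded is the expected maximum
$R_n$ of an $n$-step random walk with steps $\pm1$. A union bound over the
positions of the walk gives only $O(\sqrt{n\log n})$. Now let the walk stay put
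with probability $\frac34$, and otherwise move by $\pm2$. The first three
moments of a step are unchanged, so the maximum should hardly change. But the
new walk is twice an ordinary walk of about $n/4$ steps. This suggests that
$R_n\approx2R_{n/4}$, which leads to the correct order $\sqrt n$. We prove such
a recurrence for every set of binary vectors, with an error that depends only
on $n$ and the number of vectors.

\subsection{Our Contributions}
We prove both parts of the theorem of Jha and Zick from first principles, with
the same rates and with explicit constants (Theorem~\ref{thm:main}). Apart from
symmetrization and the Sauer--Shelah lemma, which we also use, the shortest
earlier route we know to the uniform convergence bound has four ingredients:
\begin{enumerate}
\item a maximal inequality for sub-Gaussian variables;
\item a bound on the packing numbers of a VC class, which needs its own
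probabilistic argument;
\item chaining along a sequence of increasingly fine nets;
\item a concentration inequality, to obtain the dependence on $\delta$.
\end{enumerate}
We need none of them. The first three are replaced by one inequality from
single-variable calculus (Lemma~\ref{lem:quarter}) and an induction that sums a
geometric series (Lemma~\ref{lem:rad}). The same induction supplies the
dependence on $\delta$. We never measure the distance between two solutions, or
approximate one solution by another.

The printed statement of the theorem needs a correction: the game must be fixed
before the sample is drawn. This is the version that the argument
in~\cite{jz} supports, and the one that their definition of a PAC solver calls
for. Section~\ref{sec:indist} refutes the stronger reading, and
Corollary~\ref{cor:allgames} gives two ways to recover it.

\subsection{Related Work}
Uniform convergence with the extra logarithm, and the ghost sample technique,
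are due to Vapnik and Chervonenkis~\cite{vc}. The sharp rate comes from chaining
and packing bounds \cite{dudley,haussler,talagrand94}; see \cite{dl,vershynin}
for textbook accounts, and \cite[Lemmas~8--10]{zrl} for a compact recent
derivation of the bound in expectation. Csik\'os and Mustafa~\cite{cm} simplify
the proof of the more general relative-error bound of~\cite{lls}, which we do
not recover. Their proof keeps both packing and chaining, and recent work on
real-valued classes~\cite{ahmw} also builds on covers and chaining. The bound
for consistent solutions is the $\eps$-net theorem \cite{behw,hw}. Our proof of
it is the classical double sampling argument, shortened by introducing the ghost
sample through Jensen's inequality, in the spirit of~\cite{panchenko}.

The tools we use are known. Lemma~\ref{lem:quarter} applies Lindeberg's
replacement method~\cite{lindeberg} to a smoothed maximum, as in
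Chatterjee~\cite{chatterjee}. The closest estimates are those of
Talagrand~\cite{talagrand02} and Sharma~\cite{sharma}, who compare expected
maxima over a finite set with their Gaussian counterparts. Repeated subsampling,
with the Sauer--Shelah lemma reapplied in each round, appears in \cite{mww,cm},
where that step leaves the logarithm in place. Deriving a tail bound from the
expected maximum of independent copies is an idea of Bassily et
al.~\cite{bassily}, which we use in the form given by Steinke and
Ullman~\cite[Lemma~1.2]{su}. What we have not seen elsewhere is the use of
moment matching to compare a class with \emph{its own random restriction}, and
the observation that iterating this comparison gives the sharp rate.

\subsection{Classic VC Theory}\label{sec:primer}
We recall the one combinatorial fact that we need. Vectors in $\{0,1\}^n$ are
identified with functions on $[n]=\{1,\dots,n\}$.

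\begin{definition}
For $\HC\subseteq\{0,1\}^{\X}$ and $C\subseteq\X$, write $\HC|_C$ for the set of
restrictions to $C$ of members of $\HC$. The class $\HC$ \emph{shatters} $C$ if
$\HC|_C=\{0,1\}^C$, and $\VC(\HC)$ is the maximum size of a shattered set.
\end{definition}

\begin{lemma}[Sauer--Shelah \cite{sauer,shelah,vc}]\label{lem:sauer}
If $F\subseteq\{0,1\}^n$ shatters no set of more than $d$ coordinates, then
$|F|\le\theta^{-d}(1+\theta)^n\le\theta^{-d}e^{\theta n}$ for every
$\theta\in(0,1]$.
\end{lemma}

The usual induction is given in the appendix. Note that for any
$x_1,\dots,x_n\in\X$, the set $\{(h(x_1),\dots,h(x_n)):h\in\HC\}$ has VC
dimension at most $\VC(\HC)$. Repeated points do no harm, since two coordinates
carrying the same point cannot be shattered.

\section{The PAC Framework for Solution Concepts}\label{sec:framework}
Following~\cite{jz}, a problem $\Psi=(\X,\Y,\G,\Sol,\lambda)$ consists of
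instances $\X$, labels $\Y$, games $\G\subseteq\Y^{\X}$, a nonempty set of
solutions $\Sol$, and a local loss $\lambda:\X\times\G\times\Sol\to\{0,1\}$. A
sample $T\sim\D^m$ consists of independent points $x_1,\dots,x_m$ drawn from a
distribution $\D$ on $\X$ and labelled by an unknown game. The empirical and
statistical losses of a solution $s$ in a game $g$ are
\[
\hat L_T(g,s)=\frac1m\sum_{j=1}^m\lambda(x_j,g,s),
\qquad
L_{\D}(g,s)=\E_{x\sim\D}\,\lambda(x,g,s).
\]
As usual, the losses and the suprema below are assumed to be measurable. This is
automatic when $\X$ is countable.

\begin{definition}[Solution dimension~\cite{jz}]
For $g\in\G$, let $\HC_g=\{\lambda(\cdot,g,s):s\in\Sol\}$. The \emph{solution
dimension} of $\Psi$ is $\Sd(\Psi)=\sup_{g\in\G}\VC(\HC_g)$.
\end{definition}

\subsection{Indistinguishable Games}\label{sec:indist}
Write $\G|_T$ for the games that match the labels of $T$. As printed,
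\cite[Theorem~2.4]{jz} bounds the probability of the event
\begin{equation}\label{eq:printed}
\exists g'\in\G|_T,\ s\in\Sol:\quad|\hat L_T(g',s)-L_{\D}(g',s)|>\eps .
\end{equation}
Read literally, this lets $g'$ depend on the sample. No bound in terms of
$\Sd(\Psi)$ is then possible, even for the argmax problem of
\cite[Corollary~2.6]{jz}.

\begin{example}\label{ex:counter}
Let $\X=\Sol=\mathbb N$, $\G=\{0,1\}^{\X}$ and
$\lambda(x,g,s)=\Ind[g(x)>g(s)]$. Then $\HC_g\subseteq\{0,g\}$, with equality
for nonconstant $g$, so $\Sd(\Psi)=1$. Given any $m$, let $\D$ be uniform on
$[4m]$ and let the true game be identically $0$. The game $g'$ that equals $0$
on the sampled points and $1$ elsewhere belongs to $\G|_T$. For $s=x_1$ we have
$\hat L_T(g',s)=0$ and $L_{\D}(g',s)\ge\frac34$. Thus for $\eps=\frac12$ the
event~\eqref{eq:printed} has probability $1$.
\end{example}

\subsection{Sample Complexity and the Solution Dimension}\label{sec:main}
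We now state the theorem, with the game quantified outside the probability. The
game is arbitrary; in particular, it may be the one that labels the sample.

\begin{theorem}\label{thm:main}
Let $\Sd(\Psi)=d<\infty$. The following hold for every game $g\in\G$, every
distribution $\D$, and all $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m\ge\frac{120^2}{\eps^2}\left(d+\ln\frac4\delta\right)$, then
\[
\Pr_{T\sim\D^m}\big[\exists s\in\Sol:|\hat L_T(g,s)-L_{\D}(g,s)|>\eps\big]<\delta .
\]
\item[(b)] If $m>\frac4\eps\left(d\ln\frac8\eps+\ln\frac1\delta\right)$, then
\[
\Pr_{T\sim\D^m}\big[\exists s\in\Sol:\hat L_T(g,s)=0\text{ and }L_{\D}(g,s)>\eps\big]<\delta .
\]
\end{enumerate}
\end{theorem}

In~\cite{jz} the two sample sizes are written as
$\frac{\alpha_1}{\eps^2}(d+\ln\frac1\delta)$ and
$\frac{\alpha_2}{\eps}(d\ln\frac1\eps+\ln\frac1\delta)$. Part~(a) gives the first
with $\alpha_1=3\cdot120^2$ whenever $d\ge1$ or $\delta\le\frac12$, since then
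$\ln4\le2(d+\ln\frac1\delta)$. Part~(b) gives the second with $\alpha_2=16$
whenever $\eps\le\frac12$, since then $\ln\frac8\eps\le4\ln\frac1\eps$. Some such
conventions are necessary, as the printed expressions degenerate when $\delta$
or $\eps$ tends to $1$ (see the appendix). We have not optimized the constants.

Uniformity over games is available at the price of a larger dimension.

\begin{corollary}\label{cor:allgames}
The event~\eqref{eq:printed} has probability less than $\delta$ if the condition
of Theorem~\ref{thm:main}(a) holds with $d$ replaced either by
$\VC(\bigcup_{g\in\G}\HC_g)$ or, when $\G$ is finite, by $\Sd(\Psi)+\ln|\G|$.
\end{corollary}

We prove the theorem in the next section, and the corollary in the appendix.

\section{Bounding Sample Complexity by Subsampling}\label{sec:proof}

\subsection{Rademacher Averages}
For a nonempty set $F\subseteq\{0,1\}^n$, let
\[
R(F)=\E\max_{f\in F}\tup{\sigma,f},
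\]
where $\sigma$ is uniform on $\{-1,1\}^n$. We allow $n=0$, in which case
$R(F)=0$. Our key lemma is the recurrence suggested in the introduction.

\begin{lemma}\label{lem:quarter}
Let $I\subseteq[n]$ contain each coordinate independently with probability
$\frac14$. For every nonempty $F\subseteq\{0,1\}^n$ and every $t>0$,
\[
R(F)\le2\,\E_I\,R(F|_I)+t\ln|F|+\frac{n}{64t^3}.
\]
\end{lemma}

\begin{proof}
Let $\eta_1,\dots,\eta_n$ be independent of each other and of $\sigma$, and take
the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. The support of
$\eta$ is distributed as $I$, and given the support, the signs are uniform.
Hence $\E\max_f\tup{\eta,f}=2\,\E_IR(F|_I)$. The smoothed maximum
$M(y)=t\ln\sum_{f\in F}e^{\tup{y,f}/t}$ satisfies
\[
\max_f\tup{y,f}\le M(y)\le\max_f\tup{y,f}+t\ln|F|,
\]
so it is enough to show that $\E M(\sigma)\le\E M(\eta)+n/(64t^3)$.

Fix all coordinates but the $i$-th. As a function of that coordinate, $M$ has
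the form $\varphi(z)=t\ln(A+Be^{z/t})$, with $A,B\ge0$ not both zero. Its
derivative $q=\varphi'$ lies in $[0,1]$ and satisfies $q'=v/t$, where
$v=q(1-q)\in[0,\frac14]$. Differentiating twice more gives
\[
\varphi'''=\frac{(1-2q)v}{t^2},
\qquad
\varphi''''=\frac{v(1-6v)}{t^3}\ge-\frac1{8t^3}.
\]
The effect of exchanging $\sigma_i$ for $\eta_i$ is exactly a fourth difference:
\begin{align*}
\E\varphi(\eta_i)-\E\varphi(\sigma_i)
&=\tfrac18\big(\varphi(2)-4\varphi(1)+6\varphi(0)-4\varphi(-1)+\varphi(-2)\big)\\
&=\tfrac18\int_{[-\frac12,\frac12]^4}\varphi''''(z_1+z_2+z_3+z_4)\,dz
\ \ge\ -\frac1{64t^3}.
\end{align*}
This holds for all values of the other coordinates. Exchanging the $n$
coordinates one at a time therefore lowers $\E M$ by at most $n/(64t^3)$.
\end{proof}

Next we iterate the recurrence. Call a nonempty $F\subseteq\{0,1\}^n$ a
\emph{$(d,K)$-class} if it is a union of $K$ sets of VC dimension at most $d$.
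Every restriction of a $(d,K)$-class is again a $(d,K)$-class. The case $K=1$
below is the sharp bound for VC classes; larger $K$ will account for $\delta$.

\begin{lemma}\label{lem:rad}
Every $(d,K)$-class $F\subseteq\{0,1\}^n$ satisfies
$R(F)\le30\sqrt{n(d+\ln K)}$.
\end{lemma}

\begin{proof}
Put $\Delta=d+\ln K$. We show by induction on $k\ge0$ that for all $n\ge0$ and
all $(d,K)$-classes $F\subseteq\{0,1\}^n$,
\begin{equation}\label{eq:induction}
R(F)\le c_k\Big(\frac n{2^k}+2^k\Delta\Big),
\qquad\text{where}\quad c_k=\frac12+2\sum_{j=1}^k2^{-j/5}<14 .
\end{equation}
For $k=0$, we have $R(F)\le\E|\{i:\sigma_i=1\}|=n/2$.

For $k\ge1$, let $u=2^k$ and apply Lemma~\ref{lem:quarter} with $t=u^{2/5}\ge1$.
Since $\E|I|=n/4$, the induction hypothesis bounds the main term:
\[
2\,\E_IR(F|_I)\le2c_{k-1}\Big(\frac{n/4}{u/2}+\frac u2\Delta\Big)
=c_{k-1}\Big(\frac nu+u\Delta\Big).
\]
Lemma~\ref{lem:sauer} with $\theta=t^{-4}$, together with $\ln t\le t/2$, gives
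$\ln|F|\le\ln K+4d\ln t+n/t^4\le2t\Delta+n/t^4$. This bounds the error terms:
\[
t\ln|F|+\frac n{64t^3}\le\frac{2n}{t^3}+2t^2\Delta
=2u^{-1/5}\Big(\frac nu+u\Delta\Big).
\]
Adding the last two displays proves~\eqref{eq:induction}.

It remains to choose $k$. If $\Delta=0$, let $k\to\infty$. If $n\le\Delta$, then
$R(F)\le n/2\le\sqrt{n\Delta}$. Otherwise take $k\ge0$ with $2^k$ within a factor
$\sqrt2$ of $\sqrt{n/\Delta}$, which yields
$R(F)\le14(\sqrt2+1/\sqrt2)\sqrt{n\Delta}\le30\sqrt{n\Delta}$.
\end{proof}

\subsection{Uniform Convergence}
From now on $g$ and $\D$ are fixed, and $L(h)=\E_{x\sim\D}h(x)$. As in~\cite{su},
we bound the expected deviation of the worst of about $1/\delta$ independent
samples.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $N=\lceil1/\delta\rceil\le2/\delta$, and draw independent samples
$T_r=(x_{r1},\dots,x_{rm})$ for $r\in[N]$. With
$\HC=\HC_g\cup\{1-h:h\in\HC_g\}$, put
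\[
Z_r=\sup_{s\in\Sol}|\hat L_{T_r}(g,s)-L_{\D}(g,s)|
=\sup_{h\in\HC}\frac1m\sum_{j=1}^m\big(h(x_{rj})-L(h)\big).
\]
Let $(x'_{rj})$ be an independent copy of the array $(x_{rj})$, and let
$\sigma\in\{-1,1\}^m$ be uniform and independent of both. Then
\begin{align*}
m\,\E\max_rZ_r
&\le\E\max_{r,h}\sum_{j=1}^m\big(h(x_{rj})-h(x'_{rj})\big)\\
&=\E\max_{r,h}\sum_{j=1}^m\sigma_j\big(h(x_{rj})-h(x'_{rj})\big)
\ \le\ 2\,\E R(F),
\end{align*}
where $F=\{(h(x_{r1}),\dots,h(x_{rm})):r\in[N],\,h\in\HC\}$. The first step is
Jensen's inequality. The second holds because swapping the $j$-th columns of the
two arrays preserves their joint law. The third bounds the maximum of a sum by
the sum of the two maxima.

The set $F$ is always a $(d,2N)$-class, so Lemma~\ref{lem:rad} gives
\[
\E\max_rZ_r\le60\sqrt{\frac{d+\ln(4/\delta)}m}\le\frac\eps2 .
\]
Let $p=\Pr[Z_1>\eps]$, the probability we wish to bound. By Markov's inequality
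and independence,
\[
\tfrac12\le\Pr\big[\max_rZ_r\le\eps\big]=(1-p)^N\le e^{-pN}.
\]
Hence $p\le(\ln2)/N<\delta$.
\end{proof}

\subsection{Consistent Solutions}
The second part needs only Lemma~\ref{lem:sauer}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Consider the nonnegative random variable
\[
W=\sup_{h\in\HC_g}\,(1+L(h))^m\prod_{j=1}^m\big(1-h(x_j)\big).
\]
If some solution has empirical loss $0$ and statistical loss above $\eps$, then
$W\ge(1+\eps)^m\ge e^{\eps m/2}$. For an independent sample $x'_1,\dots,x'_m$ we
have $(1+L(h))^m=\E\prod_j(1+h(x'_j))$, so by Jensen's inequality
\[
\E W\le\E\max_{h\in\HC_g}\prod_{j=1}^m\big(1-h(x_j)\big)\big(1+h(x'_j)\big).
\]
The right side is unchanged if each pair $x_j,x'_j$ is swapped independently with
probability $\frac12$. Condition on the $2m$ points before the swaps, and bound
the maximum by the sum over the distinct patterns $(a,b)\in\{0,1\}^{2m}$ that
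$\HC_g$ induces on them. Averaged over the swaps, each pattern contributes
\[
\prod_{j=1}^m\frac{(1-a_j)(1+b_j)+(1-b_j)(1+a_j)}2=\prod_{j=1}^m(1-a_jb_j)\le1 .
\]
By Lemma~\ref{lem:sauer} with $\theta=\eps/8$, there are at most
$(8/\eps)^de^{\eps m/4}$ patterns, so this number bounds $\E W$. Markov's
inequality now gives
$\Pr[W\ge e^{\eps m/2}]\le(8/\eps)^de^{-\eps m/4}<\delta$.
\end{proof}

\section{Conclusions and Future Work}
The sharp uniform convergence rate for solution concepts follows from counting
patterns and comparing a sample with a random quarter of itself. Since every
binary class is of the form $\HC_g$, the same argument proves the sharp VC
theorem. The logarithm in the Sauer--Shelah bound is harmless because it enters
only through an error term whose relative size decays geometrically.
It would be interesting to obtain the relative-error bound of~\cite{lls} in the
same way. Example~\ref{ex:counter} raises a second question. The proof of the
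worst-case agnostic bound in \cite[Corollary~2.8]{jz} uses uniformity over
$\G|_T$, and one would like to know which natural classes of games have this
property beyond those covered by Corollary~\ref{cor:allgames}.

\appendix
\section{Missing Proofs for Sections~\ref{sec:primer} and~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:sauer}]
We use induction on $n$, for all $d$ at once. If $n=0$ or $d=0$, then $|F|\le1$.
Otherwise let $F_b=\{f\in\{0,1\}^{n-1}:(f,b)\in F\}$ for $b\in\{0,1\}$. A set
shattered by $F_0\cup F_1$ is shattered by $F$, so it has at most $d$ elements.
If $F_0\cap F_1$ shatters $C$, then $F$ shatters $C\cup\{n\}$, so $|C|\le d-1$.
Therefore
\[
|F|=|F_0\cup F_1|+|F_0\cap F_1|
\le\big(\theta^{-d}+\theta^{-(d-1)}\big)(1+\theta)^{n-1}
=\theta^{-d}(1+\theta)^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:allgames}]
For the first claim, apply Theorem~\ref{thm:main}(a) to the problem with solution
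space $\G\times\Sol$ and loss $\lambda'(x,g,(g',s))=\lambda(x,g',s)$. Its
solution dimension is $\VC(\bigcup_g\HC_g)$. For the second claim, apply
Theorem~\ref{thm:main}(a) to each game with $\delta/|\G|$ in place of $\delta$,
and take a union bound.
\end{proof}

Finally, we check that the sample sizes as written in~\cite{jz} cannot be valid
for all $\eps,\delta\in(0,1)$, whatever the constants, even with a single game.

\begin{example}
Take a single solution, with statistical loss $\frac12$, so that $d=0$. With
$m=1$ its empirical loss always deviates by more than $\eps=\frac14$. Yet
$\frac{\alpha_1}{\eps^2}\ln\frac1\delta\le1$ when $\delta$ is close to $1$.

For the second bound, let $\D$ be uniform on $[2d^2]$, let the solutions be the
subsets of size at most $d$, and let $\lambda(x,g,s)=\Ind[x\notin s]$. The
solution dimension is $d$. With $m=d$, the set of sampled points is a consistent
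solution whose statistical loss exceeds $\eps=1-\frac1d$. Yet for
$\delta=\frac12$, the quantity
$\frac{\alpha_2}\eps(d\ln\frac1\eps+\ln\frac1\delta)$ stays bounded as
$d\to\infty$.
\end{example}

\end{document}
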